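# When Polyhedricity Is Necessary: Variational Inequalities with Arbitrary Bounds, and Transport Polytopes

Claude

*Autonomous unpublished manuscript*

By a theorem of Mignot and Haraux, the solution map of a coercive variational inequality over a polyhedric set is directionally differentiable. We prove a converse for families of pointwise constraints $Lu\le b$, where $L$ is a fixed bounded linear operator from a separable Hilbert space into $L^2$ and the bound $b$ is arbitrary. If the cone $\{Lu\le 0\}$ is generating, then the solution map is directionally differentiable for all bounds if and only if the feasible set is polyhedric for all bounds. This is also equivalent to $n$-polyhedricity, to strong stationarity, and to second-order necessary conditions without a curvature term, each required for all bounds (the last also with finitely many additional linear constraints). With no assumption on the cone, the first equivalence holds at strictly complementary points.

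We then decide the alternative for several systems. Sets defined by bounds on a density and on its two marginals are always $n$-polyhedric, so quadratically regularized transport plans are directionally differentiable with respect to the cost. Differentiability fails for suitable data in the case of three marginals and, in dimension at least two, for bounds on partial derivatives or on one component of a divergence-free field.

**Keywords:** Polyhedricity, directional differentiability, variational inequality, strong stationarity, second-order conditions, optimal transport.

**2020 Mathematics Subject Classification:** 49K40, 49J40, 46N10, 49Q22.

## 1. Introduction

Polyhedric sets entered the theory of variational inequalities through Mignot [13] and Haraux [7]. If the feasible set is polyhedric, the solution map is directionally differentiable, and its derivative solves a variational inequality over the critical cone. The same hypothesis yields strong stationarity in optimal control and second-order conditions without a curvature term. Wachsmuth [20] surveys this theory. He also proves that sets with bounds in a large class of vector lattices stay polyhedric when intersected with finitely many half-spaces, shows that other intersections need not, and asks for further results on intersections.

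In these works polyhedricity is a sufficient condition. For a single set it is no more than that, since the projection onto a ball is directionally differentiable. The exact condition for a single set is twice epi-differentiability of its indicator function [4, 14, 2]. So when a constraint turns out not to be polyhedric, one may still hope for a differentiability theorem with a curvature term. Mignot's theorem, however, holds for *every* obstacle and needs no information on the contact set. Which systems of pointwise constraints admit a theorem of this generality?

We study this question for the sets $\{u\in H\mid Lu\le b\}$, where $H$ is a separable Hilbert space, $L\colon H\to L^2$ is bounded and linear, and $b$ ranges over all measurable bounds. No lattice structure is assumed. Our main result, Theorem 4.7, concerns the case in which the cone $\{Lu\le0\}$ is generating, as it is for the usual obstacle problems. Then differentiability for all bounds is equivalent to polyhedricity for all bounds, and the same is true of the other two applications of polyhedricity. Either no bound produces a curvature term, or some bound destroys differentiability. For arbitrary $L$, Corollary 4.3 gives the equivalence with differentiability at strictly complementary points. This covers intersections of sets with bounds in $L^2$ with arbitrary separable closed subspaces.

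Section 5 treats both sides of the alternative. Theorem 5.2 shows that a set with bounds in $L^p$, $p<\infty$, over a product of two probability spaces remains $n$-polyhedric under arbitrary bounds on both marginals. In this setting it extends the intersection theorem of [20] to infinitely many constraints. For three marginals, and for several constraints in Sobolev spaces, our converse turns a short computation into a proof of non-differentiability for some bound.

Individual convex sets with non-differentiable projections were constructed by Kruskal [10] and Shapiro [19], see also [1], and Zamfirescu [22] used Baire category in this context. We borrow from these works the idea of alternating between flat and sharply bent scales. Our task is to realize this alternation within a prescribed family of constraints, starting only from the failure of polyhedricity.

## 2. Notation and known results

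Let $H$ be a real Hilbert space, identified with its dual. For $D\subset H$ and $\mu\in H$ we write
$$D^\circ:=\{\eta\mid(\eta,u)\le0\ \forall u\in D\},\qquad \mu^\perp:=\{u\mid(\mu,u)=0\}.$$
For a non-empty, closed, convex set $K$, the metric projection is $P_K$. The radial, tangent and critical cones are
$$\mathcal R_K(x):=\operatorname{cone}(K-x),\qquad \mathcal T_K(x):=\operatorname{cl}\mathcal R_K(x),\qquad \mathcal K_K(x,\mu):=\mathcal T_K(x)\cap\mu^\perp ,$$
where $x\in K$ and $\mu\in\mathcal T_K(x)^\circ$. The pair $(x,\mu)$ is *strictly complementary* if $\mathcal K_K(x,\mu)$ is a linear subspace.

The set $K$ is *polyhedric at* $(x,\mu)$ if $\mathcal R_K(x)\cap\mu^\perp$ is dense in $\mathcal K_K(x,\mu)$. It is *$n$-polyhedric at* $x$ if $\mathcal R_K(x)\cap V$ is dense in $\mathcal T_K(x)\cap V$ for every closed subspace $V$ of codimension at most $n$. When $\mu$ or $x$ is omitted, the property is required for all choices. These definitions are also used in Banach spaces.

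A bounded linear operator $A\colon H\to H$ is *coercive* if $(Au,u)\ge\kappa\|u\|^2$ for some $\kappa>0$ and all $u$. We denote by $S(\ell)=S_{K,A}(\ell)$ the unique solution of
$$u\in K,\qquad (Au-\ell,w-u)\ge0\quad\forall w\in K. \tag{1}$$
The map $S$ is Lipschitz continuous. It is *(weakly) directionally differentiable* at $\ell$ if $(S(\ell+th)-S(\ell))/t$ converges (weakly) as $t\searrow0$, for each $h\in H$.

We use the following results as presented in [20].

**Theorem 2.1.** *Let $K$ be closed and convex. In (a) and (b), let $u=S(\ell)$ and $\mathcal K=\mathcal K_K(u,\ell-Au)$, and suppose that $K$ is polyhedric at $(u,\ell-Au)$.*

(a) [20, Theorem 5.2] *The map $S$ is directionally differentiable at $\ell$, with derivative $S_{\mathcal K,A}$.*

(b) [20, Theorem 5.3] *If $J\colon H\times H\to\mathbb R$ is Fréchet differentiable and $\ell$ is a local minimizer of $J(S(\cdot),\cdot)$, then $\ell$ is strongly stationary, that is,*
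$$p:=\nabla_\ell J(u,\ell)\in-\mathcal K,\qquad -\nabla_uJ(u,\ell)-A^\star p\in\mathcal K^\circ. \tag{2}$$

(c) [20, Theorem 5.4] *If $K$ is polyhedric and $x$ is a local minimizer of $f\in C^2(H)$ on $K$, then*
$$f''(x)h^2\ge0\qquad\forall h\in\mathcal K_K(x,-\nabla f(x)). \tag{3}$$

(d) [20, Lemma 4.4] *If $K$ is $n$-polyhedric for all $n$, then so is its intersection with finitely many closed half-spaces.*

(e) [20, Theorem 4.18 and (14)] *In any Banach space, $K$ is $n$-polyhedric at $x$ for all $n$, provided that each $v\in\mathcal T_K(x)$ is the limit of elements $v_k\in\mathcal R_K(x)$ with $v-v_k\in\mathcal T_K(x)$.*

## 3. Families of bounds: definition, examples and basic properties

### 3.1. Definition

The following assumption is in force in Sections 3 and 4.

**Assumption 3.1.** *The space $H$ is separable, $(\Omega,\Sigma,\mathfrak m)$ is a $\sigma$-finite measure space, and $L\colon H\to L^2(\mathfrak m)$ is bounded and linear.*

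**Definition 3.2.** For measurable $b\colon\Omega\to(-\infty,\infty]$ let
$$K_b:=\{u\in H\mid Lu\le b\text{ a.e.}\}.$$
A non-empty set of this form is an *$L$-set*. We put $C:=K_0$ and say that $L$ is *of obstacle type* if $C$ is generating, i.e., $C-C=H$.

The $L$-sets are closed and convex, and their translates and positive multiples are again $L$-sets. For $\lambda\in L^2_+(\mathfrak m)$ we define the closed convex cone
$$C_\lambda:=\{u\in H\mid Lu\le0\text{ a.e. on }\{\lambda>0\}\}\supset C .$$

### 3.2. Examples

**Example 3.3.** The operators in (1)–(3) are of obstacle type.

(1) $H=H^s(\mathbb R^d)$ with $s\ge0$, and $Lu=-u$. Indeed, every $u$ is the Bessel potential of some $f^+-f^-$ with $f\in L^2$, and Bessel potentials preserve positivity.

(2) $H$ is an $L^2$-space and $L$ preserves positivity. This includes pointwise state constraints for linear equations with a maximum principle.

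(3) $L(H)\subset L^\infty(\mathfrak m)$, and $Lp\le-1$ for some $p\in H$.

(4) Two-sided bounds, equations and systems are included by taking several copies of the measure space. For instance, if $H$ is a closed subspace of $L^2$ and $Lu=(u,-u)$, the $L$-sets are the intersections of $H$ with the sets $\{a\le u\le b\}$. Here $C=\{0\}$.

### 3.3. Basic properties

We begin with some elementary facts.

**Lemma 3.4.** *Let $D\subset H$ be closed and convex, $0\in D$ and $\mu\in D^\circ$.*

(a) *$D$ is not polyhedric at $(0,\mu)$ if and only if there are $v,\xi\in H$ with*
$$v\in\mathcal K_D(0,\mu),\qquad \xi\in(D\cap\mu^\perp)^\circ,\qquad(\xi,v)>0. \tag{4}$$

(b) *If $\xi\in(D\cap\mu^\perp)^\circ$, then $P_D(\xi+n\mu)\to0$ as $n\to\infty$.*

(c) *If $0\in\operatorname{int}(D-D)$, there is $c>0$ such that every $x\in H$ can be written as $x=c\|x\|(k'-k)$ with $k,k'\in D$ of norm at most $c$.*

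*Proof.* Part (a) is the separation theorem, since $\mathcal R_D(0)\cap\mu^\perp=\operatorname{cone}(D\cap\mu^\perp)$.

For (b), the points $x_n:=P_D(\xi+n\mu)$ satisfy
$$\|x_n\|^2+n\,|(\mu,x_n)|\le(\xi,x_n).$$
Hence $\{x_n\}$ is bounded and its weak accumulation points lie in $D\cap\mu^\perp$. This gives $\limsup(\xi,x_n)\le0$, and therefore $x_n\to0$.

For (c), let $B_j$ be the closed ball of radius $j$. The sets $(D\cap B_j)-(D\cap B_j)$ are weakly compact, convex and symmetric, and their union has an interior point. By Baire's theorem, one of them is a neighborhood of $0$. □

**Lemma 3.5.** *Let $D\subset H$ be closed and convex, $x\in D$ and $T:=\mathcal T_D(x)$. Then there is $\mu\in T^\circ$ with $\mathcal K_D(x,\mu)=T\cap(-T)$.*

*Proof.* Take a dense sequence $\{\mu_k\}$ in the unit ball of $T^\circ$ and set $\mu:=\sum2^{-k}\mu_k$. If $u\in T\cap\mu^\perp$, then $(\mu_k,u)=0$ for all $k$, so $-u\in T^{\circ\circ}=T$. The other inclusion holds for every $\mu\in T^\circ$. □

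Normal vectors to an $L$-set need not have multipliers in $L^2$. Penalization provides such multipliers at nearby, possibly infeasible, points.

**Lemma 3.6.** *Let $H_0\subset H$ be a closed subspace that meets $K_b$, let $\eta\in H$, and put $\bar x:=P_{K_b\cap H_0}(\eta)$. For every $\varepsilon>0$ there are $x\in H_0$ and $\lambda\in L^2_+(\mathfrak m)$ with*
$$\|x-\bar x\|<\varepsilon,\qquad L^\star\lambda+x-\eta\in H_0^\perp,\qquad b\le Lx\ \text{ a.e. on }\{\lambda>0\}.$$
*In particular, $K_b-x\subset C_\lambda$.*

*Proof.* Since $(Lu-b)^+\le|L(u-\bar x)|$, the function $\Phi(u):=\frac12\|(Lu-b)^+\|_{L^2}^2$ is finite. It is convex and differentiable, with gradient $L^\star(Lu-b)^+$. For $r>0$ let $x_r$ minimize $\frac12\|\cdot-\eta\|^2+r\Phi$ on $H_0$. Then
$$\tfrac12\|x_r-\eta\|^2+r\Phi(x_r)\le\tfrac12\|\bar x-\eta\|^2 .$$
As $r\to\infty$, every weak accumulation point of $x_r$ thus lies in $K_b\cap H_0$ and equals $\bar x$. The same inequality then gives $x_r\to\bar x$ in norm. For large $r$, take $x:=x_r$ and $\lambda:=r(Lx_r-b)^+$. □

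## 4. Necessity of polyhedricity

### 4.1. Loss of differentiability

The next lemma produces cones $C_{\lambda_n}$ with two competing properties. They asymptotically contain the whole tangent cone, but within $\mu^\perp$ they cut off the tangent directions on which $\xi$ is positive.

**Lemma 4.1.** *Let $K\ni0$ be an $L$-set, $T:=\mathcal T_K(0)$, $\mu\in T^\circ$ and $\xi\in(K\cap\mu^\perp)^\circ$. Suppose that $0\in\operatorname{int}(K-K)$ or that $T\cap\mu^\perp$ is a subspace. Then there are $\lambda_n\in L^2_+(\mathfrak m)$, $c_n\ge0$ and $\delta_n\to0$ with*
$$(\xi+c_n\mu,u)\le\int\lambda_n\,Lu\,\mathrm d\mathfrak m+\delta_n\|u\|\qquad\forall u\in T, \tag{5}$$
$$\operatorname{dist}(z,T\cap C_{\lambda_n})\to0\qquad\forall z\in T. \tag{6}$$

*Proof.* The points $z$ satisfying (6) form a closed cone, so it suffices to check (6) for $z\in K$.

Suppose that $0\in\operatorname{int}(K-K)$. Lemma 3.4(b) and Lemma 3.6 with $H_0=H$ give $x_n\to0$ and $\lambda_n$ such that
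$$L^\star\lambda_n=\xi+n\mu-x_n,\qquad K-x_n\subset C_{\lambda_n}.$$
Thus (5) holds with $c_n=n$ and $\delta_n=\|x_n\|$. By Lemma 3.4(c), $x_n=\varepsilon_n(k_n'-k_n)$ with $0\le\varepsilon_n\to0$ and bounded $k_n,k_n'\in K$. For $z\in K$ and large $n$,
$$(1-\varepsilon_n)z+\varepsilon_nk_n=(1-\varepsilon_n)z+\varepsilon_nk_n'-x_n\in K\cap(K-x_n)\subset T\cap C_{\lambda_n}.$$
These points converge to $z$.

Suppose instead that $H_0:=T\cap\mu^\perp$ is a subspace. We have $K\cap H_0=K\cap\mu^\perp$, so $P_{K\cap H_0}(\xi)=0$. Lemma 3.6 gives $x_n\in H_0$ and $\lambda_n$ with
$$x_n\to0,\qquad \xi-x_n-L^\star\lambda_n\in H_0^\perp,\qquad K-x_n\subset C_{\lambda_n}.$$
Since $\mu\in T^\circ$, we have $H_0^\perp=(T\cap\mu^\perp)^\circ=\operatorname{cl}(T^\circ-\mathbb R_+\mu)$. Hence
$$\xi+c_n\mu=L^\star\lambda_n+\alpha_n+x_n+e_n$$
for some $c_n\ge0$, $\alpha_n\in T^\circ$ and $e_n\to0$. This implies (5). Finally, $-x_n\in H_0\subset T$, so $z-x_n\in T\cap C_{\lambda_n}$ for all $z\in K$. □

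**Theorem 4.2.** *Let $K$ be an $L$-set that is not polyhedric at $(x,\mu)$. Suppose that $0\in\operatorname{int}(K-K)$ or that $(x,\mu)$ is strictly complementary. Then there are $g\in L^2_+(\mathfrak m)$ and $\xi\in H$ such that $\hat K:=K_{Lx+g}$ has the following properties.*

(1) $\mathcal T_{\hat K}(x)=\mathcal T_K(x)$.

(2) *For every coercive $A$, the difference quotients of $S_{\hat K,A}$ at $Ax+\mu$ in direction $\xi$ have no weak limit.*

*Proof.* After a translation, $x=0$ and $K=K_b$ with $b\ge0$. Put $T:=\mathcal T_K(0)$. Choose $v,\xi$ as in (4), and $\lambda_n,c_n,\delta_n$ as in Lemma 4.1.

Let $\mathcal Y$ be the set of sequences $y=\{y_k\}\subset T$ with $\sum\|y_k\|<\infty$. It is a closed subset of $\ell^1(H)$, hence a complete metric space, and its finitely supported elements are dense. The map
$$\mathcal Y\ni y\mapsto g_y:=\sum_k(Ly_k)^+\in L^2_+(\mathfrak m)$$
is Lipschitz continuous, and $K_{g_y}$ contains $0$ and all $y_k$. We show that $g=g_y$ works for generic $y$.

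*Step 1: three families of open dense sets.* Fix $j\in\mathbb N$.

For $\alpha\in T^\circ$, let $\mathcal U_j(\alpha)$ consist of those $y$ for which some $\lambda\in L^2_+(\mathfrak m)$ satisfies
$$\|L^\star\lambda-\alpha\|<1/j,\qquad\int\lambda g_y\,\mathrm d\mathfrak m<1/j .$$
This set is open. Let $y$ be finitely supported with entries in $\mathcal R_K(0)$, so that $g_y\le\Lambda b$ for some $\Lambda>0$. Since $P_K(\alpha)=0$, Lemma 3.6 gives an arbitrarily small $x'$ and a $\lambda$ with $L^\star\lambda=\alpha-x'$ and
$$\int\lambda g_y\,\mathrm d\mathfrak m\le\Lambda\int\lambda\,Lx'\,\mathrm d\mathfrak m=\Lambda\,(\alpha-x',x').$$
Thus $y\in\mathcal U_j(\alpha)$, and $\mathcal U_j(\alpha)$ is dense.

For $w\in T$, let $\mathcal V_j(w)$ consist of those $y$ for which
$$\|y_k-tw\|<t^3\qquad\text{for some }k\in\mathbb N,\ t\in(0,1/j). \tag{7}$$
This set is open. It is dense because we can insert $tw$, with $t$ small, in a vacant position of a finitely supported sequence.

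Let $\mathcal W_j$ consist of those $y$ for which
$$\delta_n<1/j,\quad c_nt\le1,\quad\int\lambda_ng_y\,\mathrm d\mathfrak m<t/j\qquad\text{for some }n\in\mathbb N,\ t\in(0,1/j). \tag{8}$$
This set is open as well. Given a finitely supported $y$, project its entries onto $T\cap C_{\lambda_n}$. By (6), the resulting sequence is close to $y$ for large $n$. Its integral in (8) is zero, so (8) holds for large $n$ and small $t$. Hence $\mathcal W_j$ is dense.

By Baire's theorem, some $y$ belongs to all these sets, where $j\in\mathbb N$, $\alpha$ runs through a countable dense subset of $T^\circ$, and $w$ runs through a countable dense subset of $T$ containing $v$. Set $g:=g_y$ and $\hat K:=K_g$.

*Step 2: the tangent cone.* For $u\in\hat K$, the condition $y\in\mathcal U_j(\alpha)$ gives $(\alpha,u)\le(1+\|u\|)/j$. Hence $\hat K\subset T^{\circ\circ}=T$. By (7), every selected $w$ belongs to $\mathcal T_{\hat K}(0)$. This proves (1). In particular, $\mu\in\hat K^\circ$ and $S(\mu)=0$ for $S:=S_{\hat K,A}$.

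*Step 3: oscillation.* Put $u_t:=S(\mu+t\xi)$ and $d_t:=u_t/t$. Let $n,t$ be as in (8). We test (1) with $0$ and use $(\mu,u_t)\le0$ and (5):
$$\kappa\|u_t\|^2\le(\mu+t\xi,u_t)\le t\,(\xi+c_n\mu,u_t)\le\frac tj\,(t+\|u_t\|).$$
So $\kappa\|d_t\|^2\le(1+\|d_t\|)/j$, and $d_t\to0$ along a sequence $t\searrow0$. The only possible weak limit of $d_t$ is therefore $0$.

Now let $k,t$ be as in (7) with $w=v$. Since $(\mu,v)=0$, we have $|(\mu,y_k)|\le\|\mu\|t^3$. We test (1) with $y_k$, drop the non-positive terms $-(Au_t,u_t)$ and $(\mu,u_t)$, and divide by $t^2$. This gives
$$(\xi,y_k/t)\le(Ad_t,y_k/t)+(\xi,d_t)+t\|\mu\|.$$
As $j\to\infty$, $y_k/t\to v$ in norm. If $d_t\rightharpoonup0$, we obtain $(\xi,v)\le0$, contrary to (4). □

The function $g$ is as regular as truncation permits. Suppose that $L$ maps $H$ boundedly into a Banach space $Y\hookrightarrow L^2(\mathfrak m)$ in which $\|f^+\|_Y\le c\|f\|_Y$. Then the series defining $g$ converges in $Y$. This applies to $H^1$ and to spaces of continuous or Hölder continuous functions. We make no claim about smooth bounds.

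The following consequence needs no assumption on the cone $C$.

**Corollary 4.3.** *Under Assumption 3.1, let $A$ be coercive. The following are equivalent.*

(1) *Every $L$-set is polyhedric at all its strictly complementary pairs.*

(2) *For every $L$-set $K$, the map $S=S_{K,A}$ is Gâteaux differentiable at every $\ell$ for which $(S(\ell),\ell-AS(\ell))$ is strictly complementary.*

(3) *For every $L$-set $K$, the map $S$ is weakly directionally differentiable at every such $\ell$.*

*Proof.* By Theorem 2.1(a), (1) implies (2), because $S_{\mathcal K,A}$ is linear when $\mathcal K$ is a subspace. Clearly (2) implies (3). If (1) fails, we apply Theorem 4.2. The tangent cone is preserved, so the pair remains strictly complementary for $\hat K$, and (3) fails. □

In examples we use the following test.

**Corollary 4.4.** *Let $K\ni0$ be an $L$-set. Suppose that $\mu,\xi,v\in H$ satisfy*
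$$\mu\in K^\circ,\qquad\xi\in(K\cap\mu^\perp)^\circ,\qquad\pm v\in\mathcal T_K(0),\qquad(\xi,v)>0. \tag{9}$$
*Then there is $g\in L^2_+(\mathfrak m)$ such that, for every coercive $A$, the map $S_{K_g,A}$ fails to be weakly directionally differentiable at some point.*

*Proof.* Let $T:=\mathcal T_K(0)$, and take $\mu'$ from Lemma 3.5. Then $v\in\mathcal K_K(0,\mu')=T\cap(-T)\subset\mu^\perp$, and so $K\cap(\mu')^\perp\subset K\cap\mu^\perp$. By Lemma 3.4(a), $K$ is not polyhedric at the strictly complementary pair $(0,\mu')$. Now apply Theorem 4.2. □

### 4.2. Constraints of obstacle type

To include the other applications of polyhedricity we need two more lemmas. The first holds for arbitrary closed convex sets.

**Lemma 4.5.** *Let $K\subset H$ be polyhedric at $x$, and suppose that the cone $T:=\mathcal T_K(x)$ is itself a polyhedric set. Then $K$ is $n$-polyhedric at $x$ for all $n$.*

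*Proof.* Let $B\colon H\to\mathbb R^n$ be bounded and linear, and let $v\in T\cap\ker B$. By Lemma 3.5 there is $\mu\in\mathcal T_T(v)^\circ=T^\circ\cap v^\perp$ such that $H_0:=\mathcal K_T(v,\mu)$ is a subspace.

Since $T$ is polyhedric and $\mathcal R_T(v)=T+\mathbb Rv$, the set $(T\cap\mu^\perp)+\mathbb Rv$ is dense in $H_0$. Since $K$ is polyhedric at $x$, the cone $G:=\mathcal R_K(x)\cap\mu^\perp$ is dense in $T\cap\mu^\perp$. As $Bv=0$, the convex cone $B(G)$ is dense in the finite-dimensional space $B(H_0)$, and hence equal to it.

Choose preimages in $G$ of a basis of $B(H_0)$ and of its negative. This shows that every $q\in B(H_0)$ has a preimage in $G$ of norm at most $c|q|$. Now take $v_k\in G$ with $v_k\to v$. There are $w_k\in G$ with $Bw_k=-Bv_k$ and $w_k\to0$. The points $v_k+w_k\in\mathcal R_K(x)\cap\ker B$ converge to $v$. □

The set in Theorem 4.2 is sharply bent only along a sequence of scales. If $C$ is generating, we can also construct a set that is sharply bent at all small scales.

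**Lemma 4.6.** *Let $L$ be of obstacle type, and suppose that some $L$-set is not $n$-polyhedric for some $n$. Then there are an $L$-set $\hat K\ni0$ and vectors $\mu\in\hat K^\circ$, $v\in\mathcal K_{\hat K}(0,\mu)$ and $\xi\in H$ with $(\xi,v)>0$, such that for all sequences $u_k\in\hat K$ and $0<s_k\to0$,*
$$\|u_k\|=O(s_k),\quad(\mu,u_k)=O(s_k^2)\quad\Longrightarrow\quad\limsup_{k\to\infty}\frac{(\xi,u_k)}{s_k}\le0. \tag{10}$$

*Proof.* By Lemma 4.5 and a translation, there is an $L$-set $K\ni0$ such that either $K$ is not polyhedric at $0$, or $\mathcal T_K(0)$ is not polyhedric at some point $w$. Put $D_j:=K$ in the first case and $D_j:=jK-w$ in the second. In both cases $\{D_j\}$ is an increasing sequence of $L$-sets, and $D:=\operatorname{cl}\bigcup_jD_j$ is not polyhedric at some pair $(0,\mu)$. Choose $v,\xi$ as in (4).

The projections $P_{D_j}$ converge pointwise to $P_D$. Hence Lemmas 3.4(b) and 3.6 give $j_n\ge n$, $x_n\to0$ and $\lambda_n\in L^2_+(\mathfrak m)$ with
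$$L^\star\lambda_n=\xi+n\mu-x_n,\qquad D_{j_n}-x_n\subset C_{\lambda_n}.$$
The closed cone $\{z\mid\operatorname{dist}(z,C_{\lambda_n})\to0\}$ contains every $D_j$, and therefore $v$. So $v+e_n\in C_{\lambda_n}$ for some $e_n\to0$. By Lemma 3.4(c), $e_n=p_n-q_n$ with $p_n,q_n\in C$ and $p_n\to0$. It follows that $v+p_n\in C_{\lambda_n}$.

Choose $n_1<n_2<\dots$ with $\sum_i\|p_{n_i}\|<\infty$, and put $z_k:=v+\sum_{i\ge k}p_{n_i}$. Then $z_k\to v$, and $z_k\in C_{\lambda_{n_i}}$ whenever $i\ge k$. Define
$$g:=\sum_k\varepsilon_k(Lz_k)^+,\qquad\hat K:=K_g,$$
where the $\varepsilon_k>0$ are so small that the series converges in $L^2$ and
$$\varepsilon_k\int\lambda_{n_i}(Lz_k)^+\,\mathrm d\mathfrak m\le\frac{2^{-k}}{n_{i+1}}\qquad\text{for all }i<k .$$
For $i\ge k$ this integral vanishes. Consequently,
$$(\xi+n_i\mu,u)\le\frac{2^{-i}}{n_{i+1}}+\|x_{n_i}\|\,\|u\|\qquad\forall u\in\hat K,\ i\in\mathbb N. \tag{11}$$
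Dividing by $n_i$ and letting $i\to\infty$ shows $\mu\in\hat K^\circ$. Since $\varepsilon_kz_k\in\hat K$, we have $v\in\mathcal K_{\hat K}(0,\mu)$.

For $1/n_{i+1}<t\le1/n_i$ set $\omega(t):=2^{-i}+\|x_{n_i}\|$, so that $\omega(t)\to0$ as $t\searrow0$. From (11) and $\mu\in\hat K^\circ$ we get
$$(\xi,u)\le\frac{|(\mu,u)|}t+\omega(t)\,(t+\|u\|)\qquad\forall u\in\hat K,\ 0<t\le1/n_1 .$$
For sequences as in (10) and any $\Lambda>0$, the choice $t=\Lambda s_k$ gives $\limsup(\xi,u_k)/s_k\le c/\Lambda$, with $c$ independent of $\Lambda$. Letting $\Lambda\to\infty$ proves (10). □

We come to the main theorem.

**Theorem 4.7.** *Under Assumption 3.1, let $L$ be of obstacle type. The following are equivalent.*

(1) *Every $L$-set is polyhedric.*

(2) *Every $L$-set is $n$-polyhedric for all $n$.*

(3) *For every $L$-set $K$ and every coercive $A$, the map $S_{K,A}$ is directionally differentiable everywhere.*

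(4) *For some coercive $A$ and every $L$-set $K_b$ with $b\in L^2(\mathfrak m)$, the map $S_{K_b,A}$ is weakly directionally differentiable everywhere.*

(5) *For every $L$-set $K$, every coercive $A$ and every Fréchet differentiable $J$, all local minimizers of $J(S_{K,A}(\cdot),\cdot)$ satisfy the strong stationarity system (2).*

(6) *On every intersection of an $L$-set with finitely many closed half-spaces, all local minimizers of all $C^2$-functions satisfy the second-order condition (3).*

*Proof.* The implications (2)⇒(1) and (3)⇒(4) are trivial. Theorem 2.1 gives (1)⇒(3), (1)⇒(5) and (2)⇒(6). Every $L$-set satisfies $K+C\subset K$, so $K-K=H$, and Theorem 4.2 gives (4)⇒(1).

It remains to show that statements (5) and (6) both fail if (2) fails. Take $\hat K,\mu,v,\xi$ from Lemma 4.6.

*Failure of strong stationarity.* Let $A$ be the identity and $u(h):=P_{\hat K}(\mu+h)$. Then $\|u(h)\|\le\|h\|$ and $\|u(h)\|^2\le(\mu+h,u(h))$. Hence $-\|h\|^2\le(\mu,u(h))\le0$. By (10), the bounded non-decreasing function
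$$\varepsilon(r):=\sup_{0<\|h\|\le r}\frac{(\xi,u(h))^+}{\|h\|}$$
tends to zero with $r$. Take a continuous non-decreasing majorant $\tilde\varepsilon$ with $\tilde\varepsilon(0)=0$, and put $\theta(r):=\int_0^{2r}\tilde\varepsilon(s)\,\mathrm ds$. Then $\theta$ is $C^1$, $\theta'(0)=0$ and $\theta(r)\ge r\varepsilon(r)$. The function
$$J(u,\ell):=-(\xi,u)+\theta(\|\ell-\mu\|)$$
is Fréchet differentiable, and $\ell=\mu$ is a global minimizer of $J(P_{\hat K}(\cdot),\cdot)$. Here $p=0$, so strong stationarity requires $\xi\in\mathcal K_{\hat K}(0,\mu)^\circ$. This contradicts $(\xi,v)>0$.

*Failure of the second-order condition.* Let $F:=\{u\in\hat K\mid(\xi,u)\ge0\}$ and
$$f(u):=-(\mu,u)+\gamma\|u\|^2-(\xi,u)^2,\qquad\gamma:=\frac{(\xi,v)^2}{2\|v\|^2}.$$
Suppose that $u_k\in F$, $u_k\to0$ and $f(u_k)<0$. Then $|(\mu,u_k)|\le\|\xi\|^2\|u_k\|^2$ and $(\xi,u_k)\ge\sqrt\gamma\,\|u_k\|$, which contradicts (10) with $s_k=\|u_k\|$. So $0$ is a local minimizer of $f$ on $F$. Since $(\xi,v)>0$, we have $v\in\mathcal K_F(0,\mu)$. However, $f''(0)v^2=-(\xi,v)^2<0$. □

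We add two remarks.

1. Statement (4) assumes nothing about the form of the derivative. Once weak derivatives exist for all bounds and one operator, they are strong derivatives for all operators, and they are given by the formula of Mignot and Haraux.

2. A single polyhedric set need not be 2-polyhedric [20, Example 4.24], and this distinction matters for second-order conditions [21]. By (1)⇒(2), it disappears for the whole family of bounds. In [20], $n$-polyhedricity of sets with bounds is derived from a lattice structure. For constraints of obstacle type, it follows from differentiability for all bounds alone.

## 5. Applications

### 5.1. Bounds on a density and on its two marginals

Let $(X,\pi_X)$ and $(Y,\pi_Y)$ be probability spaces and $1\le p<\infty$. The marginals of $u\in L^1(\pi_X\otimes\pi_Y)$ are
$$u_X:=\int u(\cdot,y)\,\mathrm d\pi_Y(y),\qquad u_Y:=\int u(x,\cdot)\,\mathrm d\pi_X(x).$$
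We regard $Mu:=(u,u_X,u_Y)$ as one function on the disjoint union $E:=(X\times Y)\sqcup X\sqcup Y$. For measurable $a,b\colon E\to[-\infty,\infty]$ let
$$K:=\{u\in L^p(\pi_X\otimes\pi_Y)\mid a\le Mu\le b\text{ a.e.}\}. \tag{12}$$
This includes transport plans with given marginals, with or without capacity constraints [9]. Such sets are in general not closed under maxima, and truncation changes the marginals.

In place of truncation we use an analogue of the decomposition of a network circulation into cycles [18]. On a probability space $(N,\rho)$, call $f\in L^1_+(\rho\otimes\rho)$ a *circulation* if
$$\int f(x,y)\,\mathrm d\rho(y)=\int f(y,x)\,\mathrm d\rho(y)\qquad\text{for a.e. }x .$$
Circulations on measurable spaces were studied by Lovász [12]. Having a density is essential below, as the irrational rotation in [12, Example 4.1] shows. The first step of the proof is a recurrence argument of the kind familiar from Markov chains [15].

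**Lemma 5.1.** *Let $G_1\subset G_2\subset\dots$ be measurable sets that exhaust $N\times N$ up to a null set. Then every circulation $f$ is a sum $\sum_kf_k$ of circulations $f_k$ that vanish outside $G_k$.*

*Proof.* We first show that for every circulation $r\ne0$ there are $j$ and a circulation $\tilde r\ne0$ with $\tilde r\le r\,\chi_{G_j}$.

Fix a product-measurable representative of $e:=\min(r,1)$ with values in $[0,1]$. Let $e^{(k)}$ be its powers under the composition of kernels with respect to $\rho$. Put
$$W:=\sum_{k\ge1}2^{-k}e^{(k)},\qquad R(x):=\{y\mid W(x,y)>0\},\qquad\phi(x):=\rho(R(x)).$$
If $W(x,y)=0$, then $\int W(x,z)W(z,y)\,\mathrm d\rho(z)=0$. By Fubini's theorem, for every $x$ and a.e. $z\in R(x)$,
$$\rho(R(z)\setminus R(x))=0,\qquad\text{and hence}\qquad\phi(z)\le\phi(x). \tag{13}$$
Since $r$ is a circulation,
$$\iint r(x,z)\,(\phi(x)-\phi(z))\,\mathrm d\rho(x)\,\mathrm d\rho(z)=0 .$$
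The integrand is non-negative by (13). So $e$ vanishes a.e. on $\{(x,z)\mid\phi(x)\ne\phi(z)\}$, and then so do all $e^{(k)}$ and $W$. Together with (13), this gives $R(z)=R(x)$ up to a null set, for a.e. $x$ and a.e. $z\in R(x)$.

As $r\ne0$, one such $x$ has $\phi(x)>0$. Then $W>0$ a.e. on $R(x)\times R(x)$, so $W(z,y)W(y,z)$ has positive integral. Hence, for some $k\ge2$,
$$\int e(x_1,x_2)\,e(x_2,x_3)\cdots e(x_k,x_1)\,\mathrm d\rho^{\otimes k}>0 .$$
By monotone convergence, this remains true for $\tilde e:=e\,\chi_{G_j}$ when $j$ is large. Set
$$\tilde r(x,y):=\tilde e(x,y)\,\tilde e^{(k-1)}(y,x).$$
Both marginals of $\tilde r$ equal $\tilde e^{(k)}(x,x)$. Thus $\tilde r$ is a non-zero circulation, and $\tilde r\le\tilde e\le r\,\chi_{G_j}$.

Now we define $f_k$ recursively. Let $s_k$ be the supremum of the integrals of all circulations bounded by $(f-\sum_{i<k}f_i)\,\chi_{G_k}$, and let $f_k$ be one of them with integral at least $s_k/2$. Then $\sum s_k<\infty$, and $r:=f-\sum f_k$ is a circulation. If $r\ne0$, the first part gives $s_k\ge\|\tilde r\|_{L^1}>0$ for all $k\ge j$, a contradiction. □

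**Theorem 5.2.** *For $1\le p<\infty$, the set $K$ in (12) is $n$-polyhedric for all $n$. For every $u\in K$,*
$$\mathcal T_K(u)=\{v\mid Mv\ge0\text{ a.e. on }\{Mu=a\},\ \ Mv\le0\text{ a.e. on }\{Mu=b\}\}. \tag{14}$$

*Proof.* The right-hand side $T'$ of (14) is closed and contains $\mathcal R_K(u)$. Let $v\in T'$. The sets
$$E_k:=\{a\le Mu+k^{-1}Mv\le b\}$$
increase and exhaust $E$, up to null sets.

Let $N:=X\sqcup Y\sqcup\{*\}$ and $\rho:=\frac13(\pi_X+\pi_Y+\delta_*)$. To $w\in L^1(\pi_X\otimes\pi_Y)$ we associate the antisymmetric kernel $\hat w$ on $N\times N$ that vanishes on the three diagonal blocks and satisfies
$$\hat w(x,y)=w(x,y),\qquad\hat w(*,x)=w_X(x),\qquad\hat w(y,*)=w_Y(y)$$
for $x\in X$ and $y\in Y$. Its row integrals vanish. Conversely, every integrable antisymmetric kernel with vanishing diagonal blocks and row integrals is of this form. The blocks $X\times Y$, $\{*\}\times X$ and $Y\times\{*\}$ are identified with $E$.

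The function $f:=\hat v^+$ is a circulation. Apply Lemma 5.1 with $G_k$ equal to the union of $E_k$, its transpose and the diagonal blocks. Put $F_k:=f_1+\dots+f_k$, and define $v_k$ by
$$\hat v_k(s,t)=F_k(s,t)-F_k(t,s).$$
We have $F_k\le f\chi_{G_k}$, $F_k\nearrow f$ and $f(s,t)f(t,s)=0$. Therefore
$$Mv_k=\theta_k\,Mv\quad\text{with}\quad0\le\theta_k\le\chi_{E_k},\qquad\text{and}\qquad v_k\to v\ \text{ a.e.}$$
It follows that $v_k\to v$ in $L^p$, that $u+k^{-1}v_k\in K$, and that $v-v_k\in T'$. This proves (14), and Theorem 2.1(e) gives $n$-polyhedricity. □

**Corollary 5.3.** *Let $p=2$ and $\varepsilon>0$, and suppose that the set $K$ in (12) is non-empty. For $c\in L^2(\pi_X\otimes\pi_Y)$ let $u(c)$ minimize*
$$\int\Big(cu+\frac\varepsilon2u^2\Big)\,\mathrm d(\pi_X\otimes\pi_Y)\qquad\text{over }u\in K .$$
*Then $c\mapsto u(c)$ is Hadamard directionally differentiable from $L^2$ to $L^2$ at every $c$. Its derivative in direction $h$ is the projection of $-h/\varepsilon$ onto $\mathcal T_K(u(c))\cap(c+\varepsilon u(c))^\perp$.*

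*Proof.* We have $u(c)=P_K(-c/\varepsilon)$, so Theorems 5.2 and 2.1(a) apply. For Lipschitz maps, directional differentiability implies Hadamard directional differentiability. □

This covers quadratically regularized optimal transport in the formulations of [11] (with square-integrable marginals on bounded domains) and [16]. No dual potentials are used. Earlier differentiability results concern a further regularized finite-dimensional problem [8], and the optimality system for the quadratic cost when the marginals have convex supports and bounded densities [5]. For stability estimates see [6]. Those works also vary the marginals, which we keep fixed. By Theorem 2.1(b) and (c), strong stationarity and the second-order condition (3) hold for (12) with $p=2$ as well.

### 5.2. Counterexamples

In each example we verify (9) and apply Corollary 4.4. The first shows that Theorem 5.2 and Corollary 5.3 do not extend to three marginals. It was suggested by the universality of three-way transportation polytopes proved by De Loera and Onn [3].

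**Example 5.4 (three marginals).** Let $H$ consist of the functions in $L^2((0,1)^3)$ whose three one-dimensional marginals vanish, and let $Lu=-u$. For $b\in L^2_+$, the set $\Pi(b):=b+K_b$ consists of all non-negative $L^2$-functions with the same marginals as $b$.

Partition $(0,1)$ into intervals $I_n$ of length $1/(n(n+1))$, and let $\iota_n:=\chi_{I_n}/|I_n|$. Define
$$\tau_n:=\iota_n\otimes\iota_n\otimes\iota_n,\qquad\sigma_n:=\iota_{n+1}\otimes\iota_n\otimes\iota_n+\iota_n\otimes\iota_{n+1}\otimes\iota_n+\iota_n\otimes\iota_n\otimes\iota_{n+1}.$$
Each marginal of $\tau_n$ is $\iota_n$, and each marginal of $\sigma_n$ is $2\iota_n+\iota_{n+1}$. The norms of these functions grow polynomially. With $q:=-1/2$, put
$$b:=\tau_1+\sum_{n\ge1}4^{-n}\sigma_n,\qquad v_k:=\tau_1+\sum_{n=1}^kq^n\sigma_n-q^k\tau_{k+1}.$$
Then $v_k\in H$, and $v_k$ converges to some $v$. The vector $v_k$ lies in $\mathcal R_{K_b}(0)$ for odd $k$, and $-v_k$ does for even $k$. Hence $\pm v\in\mathcal T_{K_b}(0)$.

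For $u\in H$, let $s_0$ and $s_n$ be the integrals of $u$ over the supports of $\tau_1$ and $\sigma_n$. Define $\mu,\xi\in H$ by
$$(\mu,u):=-\int_{\{b=0\}}u\,\mathrm dx,\qquad(\xi,u):=s_0 .$$
Then $\mu\in K_b^\circ$ and $(\xi,v)=1$. If $u\in K_b\cap\mu^\perp$, then $u=0$ on $\{b=0\}$. Integrating the sum of its three marginals over each $I_n$ gives
$$3s_0+2s_1=0,\qquad s_{n-1}+2s_n=0\quad(n\ge2).$$
So $s_n=3q^ns_0$ for $n\ge1$. On the other hand, $u\ge-b$ gives $s_n\ge-3\cdot4^{-n}$. This forces $s_0=0$, and (9) holds.

We have $P_{\Pi(g)}(g+\ell)=g+P_{K_g}(\ell)$ for $\ell\in H$. Hence there is $g\in L^2_+$ for which $P_{\Pi(g)}$ is not weakly directionally differentiable. After scaling, $g$ is a probability density. Thus, for suitable marginals and a suitable cost in $L^2$, the quadratically regularized three-marginal plan is not directionally differentiable with respect to the cost.

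**Example 5.5 (bounds on partial derivatives).** Let $d\ge2$, $H=H^1((0,1)^d)$ and $Lu=(\nabla u,-\nabla u)$. Consider the $L$-set
$$K:=\{u\mid\partial_1u\le|x_1-x_2|,\ \partial_2u\ge0\},$$
and put
$$(\mu,u):=-\int\partial_2u\,\mathrm dx,\qquad(\xi,u):=\int\partial_1u\,\mathrm dx,\qquad v(x):=x_1 .$$
Then $\mu\in K^\circ$, $-v\in K$ and $(\xi,v)=1$. A function $u\in K\cap\mu^\perp$ does not depend on $x_2$, so $\partial_1u\le0$ and $(\xi,u)\le0$. Finally, the functions
$$v_\delta:=x_1-\max\bigl(-\delta,\min(\delta,x_1-x_2)\bigr)$$
satisfy $\delta v_\delta\in K$ and converge to $v$ in $H^1$ as $\delta\searrow0$. So (9) holds. Hence directional differentiability fails for some constraints $a_i\le\partial_iu\le b_i$ with $a_i,b_i\in L^2$.

**Example 5.6 (incompressible flow, plates and state constraints).** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set containing $Q:=[-1,1]^d$, and let $L\colon H\to L^2(\Omega)$. Fix $0\le\varphi\in C_c^\infty((-1,1)^{d-1})$ with integral one. Suppose that
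$$\Gamma u:=\int(Lu)(\cdot,x')\,\varphi(x')\,\mathrm dx'$$
defines a bounded operator $H\to C^1([-1,1])$, and that there are $p,v\in H$ with $Lp=-1$ and $Lv=x_1$ on $Q$.

Take $b=x_1^2$ on $Q$ and $b=\infty$ elsewhere, and put
$$(\mu,u):=(\Gamma u)(0),\qquad(\xi,u):=(\Gamma u)'(0).$$
For $u\in K_b$ we have $(\Gamma u)(s)\le s^2$. Hence $\mu\in K_b^\circ$, and $\xi$ vanishes on $K_b\cap\mu^\perp$. Moreover, $\pm tv+\frac14t^2p\in K_b$ for $t>0$, and $(\xi,v)=1$. So (9) holds.

The hypotheses are satisfied by $H=\{u\in H_0^1(\Omega)^d\mid\operatorname{div}u=0\}$ and $Lu=u_1$. Indeed,
$$(\Gamma u)'=\sum_{i\ge2}\int u_i(\cdot,x')\,\partial_i\varphi(x')\,\mathrm dx'\in H^1(-1,1).$$
For $p$ and $v$ we take $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$, where $\psi\in C_c^\infty(\Omega)$ equals $-x_2$, respectively $x_1x_2$, on $Q$. Hence the Stokes problem with an upper bound on one velocity component is not directionally differentiable for some bound in $H_0^1(\Omega)$. Without the divergence constraint, every such set is polyhedric.

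The hypotheses also hold for $H=H_0^s(\Omega)$ with $s>3/2$ and $Lu=u$. By interior regularity, they hold for $H=L^2(\Omega)$ with $L$ the inverse of the Dirichlet Laplacian. The failure of polyhedricity in $H_0^2$ goes back to Rao and Sokołowski [17].

### 5.3. Summary

Table 5.1 records whether the solution map of (1) is directionally differentiable for all choices of the bounds.

| Space | Constraints | For all bounds? | Source |
|---|---|---|---|
| $L^2$, $H^1$ | bounds on $u$, finitely many linear constraints | ✓ | [20] |
| $L^2(X\times Y)$ | bounds on $u$ and on both marginals | ✓ | Theorem 5.2 |
| $L^2((0,1)^3)$ | $u\ge0$, three given marginals | ✗ | Example 5.4 |
| $H^1$, $d\ge2$ | bounds on the partial derivatives | ✗ | Example 5.5 |
| $(H_0^1)^d$, $d\ge2$ | $\operatorname{div}u=0$, bound on $u_1$ | ✗ | Example 5.6 |
| $H_0^s$, $s>3/2$, $d\ge2$ | bound on $u$ | ✗ | Example 5.6 |

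*Table 5.1: A check mark means that all sets of the family are polyhedric. A cross means that weak directional differentiability fails for at least one set of the family.*

## 6. Conclusions

For pointwise constraints of obstacle type in a separable Hilbert space, polyhedricity for all bounds is necessary and sufficient for each of its three classical applications to hold for all bounds. For general pointwise linear constraints, we proved the equivalence with differentiability at strictly complementary points. Transport problems fall on both sides of this alternative, according to whether there are two marginals or three.

One case remains open. We do not know whether Theorem 4.2 holds at a pair that is not strictly complementary when $K-K$ has empty interior.
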